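# The Exact Worst-Case Power Floor of Dynamic Local Steps in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-the-air federated learning with dynamic local steps, a client on a weak channel meets its power budget by averaging more stochastic gradients before it transmits. Mao and Yener's PROAR-PFed relies on this rule. We determine how much power the rule is guaranteed to save. Consider an $L$-smooth loss that is bounded below, unbiased stochastic gradients with variance at most $\sigma^2$ and bounded second moment, and a constant step $\eta\le 1/L$. As the number of local steps grows, the worst-case mean square of the averaged gradient, over all finite dimensions, is exactly $\varphi(\eta L)\sigma^2$. The function $\varphi$ is explicit, with $\varphi(1)=4/9$ and $\varphi(\rho)/\rho\to0.3373\ldots$ as $\rho\to0$. The lower bound uses a bounded non-convex loss with state-dependent noise, on which every trajectory drifts forever at constant speed. This gives the exact channel gain below which no number of local steps is guaranteed to meet the budget.

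## 1. Introduction

Federated learning [1] trains a model from updates that clients compute locally. Over-the-air federated learning (OTA-FL) [2] lets the wireless channel add these updates. Each client must then invert its channel, which is expensive in a fade. Yang, Qiu, Liu and Yener [3] proposed to pay with computation: a client runs $\tau$ steps of stochastic gradient descent (SGD), divides its displacement by $\tau$, and chooses $\tau$ so that the result fits its power budget. Mao and Yener [4] combine this rule with a personal reconfigurable intelligent surface (RIS) for each client. Their algorithm, PROAR-PFed, presumes that a suitable $\tau$ can be found.

Whether it can be found depends on how fast SGD can travel in the long run. The descent bound of Ghadimi and Lan [5] limits the asymptotic mean square of the averaged gradient to $\eta L\sigma^2/(2-\eta L)$. The closest lower bound is due to Drori and Shamir [6, Theorem 2]. With a constant step, their construction sustains the value $\eta L\sigma^2/16$ for a prescribed horizon, using one new coordinate per step. It therefore does not constrain a client that keeps running on a fixed problem. Exact worst cases for SGD have recently been found for the final objective gap of convex losses [7]. State-dependent noise is known to cause transport in physical systems [8] and circulation in SGD [9], but these works do not give a worst-case speed.

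In this paper, we find the exact value for every $\eta\le1/L$. It lies strictly between the bounds of [5] and [6]. It is approached by finite-dimensional instances that defeat all values of $\tau$ at once, on every sample path. As a consequence, we obtain the limit on how far dynamic local steps and RIS design can be guaranteed to reduce the channel noise term in [4, Theorem 1].

The upper bound combines smooth interpolation inequalities [10] across several time lags, in the manner of Zames–Falb multipliers [11]. The lower bound uses orthogonal noise directions as in [6] and an envelope of Lasry–Lions type [12]. That multiplier bounds can be exact in high dimension is known for deterministic feedback stability [13]. The new ingredient is an explicit finite filter that supplies both the optimal multipliers and the worst-case dynamics.

## 2. System Model

We consider one client in one round of [4] and drop both indices. The client starts from the broadcast model $\mathbf w_0\in\mathbb R^d$ and runs SGD on its loss $F$ with independent samples $\xi_t$:
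$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla F(\mathbf w_t,\xi_t).$$
Its averaged gradient after $\tau$ steps is
$$\mathbf U_\tau=\frac{\mathbf w_0-\mathbf w_\tau}{\eta\tau}=\frac1\tau\sum_{t<\tau}\nabla F(\mathbf w_t,\xi_t).$$

The estimated channel is $\hat h=\hat h_{UB}+\hat{\mathbf g}^H\boldsymbol\theta$. Here $\hat h_{UB}$ is the direct link, $\hat{\mathbf g}$ is the cascaded link, and the RIS vector $\boldsymbol\theta$ has entries of modulus one. Aligning all phases gives the largest gain, $h_{\max}=|\hat h_{UB}|+\|\hat{\mathbf g}\|_1$.

Let $\alpha$ be the client's weight and $\beta$ the server's scaling factor. By [4, (5) and (7)], the transmitted signal is
$$\mathbf x=\frac{\beta\alpha}{\tau\hat h}(\mathbf w_\tau-\mathbf w_0),\qquad \|\mathbf x\|^2=\frac{\beta^2\alpha^2\eta^2}{|\hat h|^2}\|\mathbf U_\tau\|^2. \tag{1}$$
It must satisfy $\mathbb E\|\mathbf x\|^2\le P_{\max}$, given the channel estimate. Receiver noise enters the global model with variance $\sigma_c^2/\beta^2$, so a larger feasible $\beta$ means less noise.

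## 3. Filter Design

In this section, we construct the filter behind both bounds. We take $L=1$ and $0<\eta\le1$, and write $a=1-\eta$ and $b=1+\eta$. We identify sequences with power series, so products are convolutions and $z$ is the unit delay. For sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2$.

### 3.1. The floor function and the filter

For $\bar n\in[\frac12,\frac1\eta+\frac12]$, let $n\ge1$ be a nearest integer and let $n'=2\bar n-n$. Put
$$x=\eta n,\qquad y=\eta n',\qquad \Pi=(2+\eta-x)(2+\eta-y),$$
$$H=2+\frac{6xy-x(x-\eta)(3y-x-\eta)}{6\Pi}.$$
Since $x+y\le2+\eta$ and $|x-y|\le\eta$, we have $0\le x,y\le b$. We choose $\bar n$ so that
$$(4-x)(4-y)=2(2-\eta)H, \tag{2}$$
and define
$$\varphi(\eta)=\frac{4\eta}{(2-\eta)H^2}. \tag{3}$$

**Lemma 1.** *Equation (2) has a solution.*

*Proof.* Let $\mathcal D$ be its left side minus its right side. At a half-integer $\bar n\ge\frac32$, both choices of $n$ give the same value, so $\mathcal D$ is continuous. At $\bar n=\frac12$ we have $\mathcal D=8$. At the other endpoint, $x+y=2+\eta$ and
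$$\mathcal D=xy-(2-\eta)\Big[2-\frac{(2-y)(4y-2-2\eta)}{3y}\Big].$$
If $\eta\le\frac12$, the inequality $(2-y)(4y-2)\le2y$ gives $\mathcal D\le(1+\eta/2)^2-\frac43(2-\eta)<0$. If $\eta\ge\frac12$, we may take $n=2$, and then $\mathcal D=-4(1-\eta)^2\le0$. ∎

Fix any solution, taking $\bar n=\frac32$ when $\eta=1$. Theorem 1 will show that (3) does not depend on this choice.

Let $\gamma=\eta/\Pi$. Define $f_j=\gamma(n-j)(n'-j)\ge0$ for $0\le j\le n$, and $f_j=0$ for $j>n$. For $j\ge0$, set
$$u_j=f_j-f_{j+1},\qquad Y_j=f_j-bf_{j+1},\qquad A(z)=2+(1-az)Y(z).$$
The filter is $Y$, which has degree less than $n$. We have $Y(1)=f_0-\eta\sum_{j\ge1}f_j$, and summing the quadratic gives $A(1)=2+\eta Y(1)=H$.

Put $c=2(2+\eta)/\Pi$ and $\omega=(n+1-n')/2\in[0,1]$. Direct substitution gives
$$(2+\eta)u_0-\eta f_0=c-1,\qquad 2\gamma(2+\eta)=\eta c, \tag{4}$$
$$\delta_k:=u_{k-1}-u_k=\begin{cases}2\gamma,&1\le k<n,\\ 2\gamma(1-\omega),&k=n,\\ 0,&k>n.\end{cases} \tag{5}$$

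**Lemma 2.** *We have $1\ge Y_0\ge Y_1\ge\dots\ge0$ and $\eta Y(1)\le1$. Among $A_1,\dots,A_n$, the positive parts sum to at most $1$ and the negative parts to at most $Y_0$. Consequently $\sum_{i\ge1}|A_i|\le A_0-1$, $|A(z)|\ge1$ for $|z|\le1$, and $2\le H\le3$.*

*Proof.* For $j<n$,
$$\Pi Y_j=b-(b-x+\eta j)(b-y+\eta j).$$
Both factors in the product are nonnegative and increasing. At $j=n-1$, the first equals $1$ and the second is at most $b$. Hence $Y_j$ is nonnegative and nonincreasing.

The two factors of $\Pi$ are at least $1$ and sum to at least $2+\eta$. Thus $\Pi\ge b$ and $Y_0\le1$. Also $\eta Y(1)\le\eta f_0=xy/\Pi\le1$. The rest follows from $A_0=2+Y_0$ and $A_i=\eta Y_i-a(Y_{i-1}-Y_i)$. ∎

### 3.2. The multipliers

For $k\in\mathbb Z$, let $S_k=(1-z^k)/(1-z)$.

**Lemma 3.** *There are $\nu_1,\dots,\nu_n\ge0$ and a real polynomial $J$ of degree at most $n$, with $J(0)=0$, such that the following holds. For $|z|=1$, $e,r\in\mathbb C$ and $\zeta=(1-az)e+Ar$,*
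$$\sum_{k=1}^n\nu_k\big(|e+(Y+S_k)r|^2-|e+Yr|^2\big)+(1-a^2)|e|^2=\operatorname{Re}\big[\bar\zeta\,(\zeta+2aze-2Jr)\big]. \tag{6}$$

*Proof.* Set $\nu_k=(1-a^2)\sum_iA_i\delta_{i+k}$. By (5), $\delta_k$ is nonnegative and nonincreasing, so Lemma 2 gives $\nu_k\ge0$. Let $B=\sum_k\nu_kS_k$ and $M_j=\sum_iA_if_{i+j}$. Then $B_j=(1-a^2)(M_j-M_{j+1})$.

*Step 1: a scalar identity.* From $2Y_j=(2+\eta)u_j-\eta(f_j+f_{j+1})$ we get $2\langle Y,u\rangle=(2+\eta)\|u\|^2-\eta f_0^2$. Summation by parts gives $\|u\|^2=u_0f_0-2\gamma\sum_{j\ge1}f_j$. By (4),
$$2\big(f_0+\langle Y,u\rangle\big)=f_0+cY(1)=\frac{xy+2(2+\eta)(H-2)}{\eta\Pi}.$$
Multiplying by $1-a^2=\eta(2-\eta)$ and using (2),
$$2(1-a^2)\big(f_0+\langle Y,u\rangle\big)=\frac{(2-\eta)xy+(2+\eta)(4-x)(4-y)-4(4-\eta^2)}{\Pi}=4.$$
The definitions also give
$$2bu-\eta^2f=2Y+(1-a^2)f,\qquad \langle A,2Y-A\rangle=(1-a^2)\|Y\|^2-4,$$
$$\|Y\|^2+\langle A,f\rangle=2f_0+\sum_jY_j\big(2f_j-(a+b)f_{j+1}\big)=2\big(f_0+\langle Y,u\rangle\big).$$
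Together these yield $\langle A,2bu-\eta^2f\rangle=\|A\|^2$, that is,
$$2b(M_0-M_1)=\eta^2M_0+\|A\|^2. \tag{7}$$

*Step 2: a spectral identity.* Let $\Psi=(1-az)(b-z)B/(1-z)$. For $j\ge-1$, the $j$th coefficient of $B/(1-z)$ is $(1-a^2)(M_0-M_{j+1})$. For $k\ge1$, we have $A_k=-af_{k-1}+(1+ab)f_k-bf_{k+1}$. Therefore
$$\frac{\Psi_j}{1-a^2}=\eta^2M_0+\sum_iA_iA_{i+j}\qquad(j\ge1).$$
By (7), $\Psi_0/(1-a^2)$ is half of the same expression at $j=0$. The terms $\eta^2M_0$ sum to a real multiple of $(1+z)/(1-z)$, which changes sign under $z\mapsto1/z$. Hence, as rational functions,
$$\Psi(z)+\Psi(1/z)=(1-a^2)A(z)A(1/z). \tag{8}$$

If $a>0$, then $\Psi(1/a)=0$ and $A(1/a)=2$, so (8) at $z=a$ gives $B(a)=A(a)$. If $a=0$, then $Y=1$ and $A=B=3$. In both cases,
$$J=\frac{z(A-B)}{z-a}$$
is a polynomial of degree at most $n$ with $J(0)=0$.

*Step 3: comparing coefficients.* By continuity we may assume $z\ne1$. On both sides of (6), the coefficient of $|e|^2$ is $1-a^2$. The mixed terms both equal $2\operatorname{Re}(\bar eBr)$, because $A-(1-a\bar z)J=B$.

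The coefficient of $|r|^2$ on the left is
$$2\operatorname{Re}(B\bar Y)+2\operatorname{Re}\frac{B}{1-\bar z}.$$
On the right, it is
$$|A|^2-2\operatorname{Re}(\bar AJ)=-\frac{(1-a^2)|A|^2}{|1-az|^2}+2\operatorname{Re}(B\bar Y)+4\operatorname{Re}\frac{B}{1-a\bar z}.$$
Right minus left equals $\big(2\operatorname{Re}\Psi-(1-a^2)|A|^2\big)/|1-az|^2$, which vanishes by (8). ∎

### 3.3. The worst-case response

The sequence $\Gamma=Y/A$ will be the response of the gradient to one noise impulse. For $k\in\mathbb Z$, define
$$V(k)=\|\Gamma+S_k/A\|^2-\|\Gamma\|^2,\qquad \pi(k)=\eta k-\eta^2k^2/4.$$

**Lemma 4.** *For every $k\in\mathbb Z$, $\eta^2V(k)\ge\varphi(\eta)\pi(k)$. The inequality is strict when $k\ne0$ and $\pi(k)\le0$.*

*Proof.* Let $C_j$ be the Fourier coefficients of $1/|A|^2$. Expanding the norms gives
$$V(j+1)-V(j)=2(YC)_j+\sum_{|i|\le j}C_i\qquad(j\ge0). \tag{9}$$
Since $A$ has no zero in the closed disc, $(AC)_j=0$ for all $j\ge1$.

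Conversely, suppose a real symmetric sequence $(\tilde C_j)_{|j|\le n}$ satisfies these equations for $1\le j\le n$. Extend it by the same recursion and by symmetry. It then decays geometrically. The series $A(z)A(1/z)\tilde C(z)$ is symmetric and has no positive powers, so it is constant. Thus $\tilde C$ is a multiple of $C$.

*Step 1: lags $0\le k\le n$.* Let $\kappa_j=b^{|j|}+\frac{2+\eta}{\eta}\mathbf 1_{j=0}$. The sum $\sum_{i>j}Y_ib^{i-j}$ telescopes to $bf_{j+1}$. Hence for $j\ge0$,
$$(Y\kappa)_j=\frac b\eta Z_j,\qquad Z_j=\eta\sum_{i<j}Y_ib^{j-1-i}+(2+\eta)u_j-\eta f_j.$$
Here $Z_0=c-1$ and $Z_{j+1}=bZ_j-(2+\eta)\delta_{j+1}$. By (4) and (5),
$$Z_j=c-b^j+\eta c\omega\mathbf 1_{j=n}\qquad(0\le j\le n).$$
It follows that for $1\le j\le n$,
$$(A\kappa)_j=2b^j+\frac b\eta(Z_j-aZ_{j-1})=bc\,(1+\omega\mathbf 1_{j=n}).$$

Put $\vartheta=bc/H$ and $\chi=bc\omega/A_0$. Then $\tilde C_j=\kappa_j-\vartheta-\chi\mathbf 1_{|j|=n}$ solves the required equations. We have $\sum_{|i|\le j}\kappa_i=2b^{j+1}/\eta$, so the right side of (9), evaluated on $\tilde C$, is
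$$\vartheta\,(4/\eta-2j-1)+2\chi\mathbf 1_{j=n}\qquad(0\le j\le n). \tag{10}$$
In particular $\tilde C\ne0$, and $V(k)=K\pi(k)$ for $0\le k\le n$ and some constant $K$.

To find $K$, take $e=0$ and $r=1/A(z)$ in (6), and average over the circle. Since $J/A$ is analytic in the disc and vanishes at $0$, we get $\sum_k\nu_kV(k)=1$. Next take $z=1$, $e=H/2$ and $r=-\eta/2$. Then $\zeta=0$ and $e+Yr=1$, so $\sum_k\nu_k\pi(k)=(1-a^2)H^2/4$. Hence $K=\varphi(\eta)/\eta^2$.

*Step 2: lags $k>n$.* Let $W_j=V(j+1)-2V(j)+V(j-1)$ and $\mu=K\eta^2/2$. By (10), $W_j=-\mu$ for $1\le j<n$, and
$$W_n=\mu(-1+\omega H/A_0)\in[-\mu,\mu/2].$$
By (9), $W_j=2\big((1+(1-z)Y)C\big)_j$ for $j\ge1$. Thus $\sum_iA_iW_{j-i}=0$ for $j>n$. Lemma 2 and induction give $|W_j|<\mu$ for $j>n$.

The function $V-K\pi$ vanishes at $0$ and $1$ and has second differences $W_j+\mu$. It is therefore nonnegative for $k\ge0$ and positive for $k\ge n+2$. The latter range contains every $k\ge4/\eta$, because $\eta(n+2)\le1+3\eta\le4$.

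*Step 3: negative lags.* For $k\ge1$, Step 2 gives
$$V(k)\le kV(1)+\mu k(k-1)/2<-K\pi(-k).$$
Since $Y_j$ is nonnegative and nonincreasing, $\operatorname{Re}[(1-z)Y]\ge0$ on the circle. Averaging over the circle,
$$V(k)+V(-k)=2\int\frac{|S_k|^2}{|A|^2}\big(1+\operatorname{Re}[(1-z)Y]\big)\ge0.$$
Hence $V(-k)>K\pi(-k)$. ∎

## 4. Power Analysis

We use the assumptions of [4], together with a lower bound on the local loss.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz, and $F(\mathbf w_0)-\inf F\le\Delta<\infty$.

**Assumption 2.** For all $\mathbf w$, $\mathbb E\nabla F(\mathbf w,\xi)=\nabla F(\mathbf w)$ and $\mathbb E\|\nabla F(\mathbf w,\xi)-\nabla F(\mathbf w)\|^2\le\sigma^2$.

**Assumption 3.** For all $\mathbf w$, $\mathbb E\|\nabla F(\mathbf w,\xi)\|^2\le G^2$.

**Theorem 1.** *Let $\sigma>0$ and $0<\eta\le1/L$.*

*(a) Under Assumptions 1–3, in every dimension and for every $\tau\ge1$,*
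$$\mathbb E\|\mathbf U_\tau\|^2\le\underbrace{\varphi(\eta L)\,\sigma^2}_{\text{drift floor}}+\underbrace{c_0/\sqrt\tau}_{\text{transient}},$$
*where $c_0$ depends only on $\eta,L,\sigma,G,\Delta$.*

*(b) For every $\varepsilon>0$, there are a dimension $d=d(\eta L,\varepsilon)$, a loss $F:\mathbb R^d\to[0,2\eta\sigma^2]$, stochastic gradients and a point $\mathbf w_0$ that satisfy Assumptions 1–3 with $G^2=5\sigma^2$, such that on every sample path*
$$\|\mathbf U_\tau\|^2\ge\big(\varphi(\eta L)-\varepsilon\big)\sigma^2\qquad\text{for all }\tau\ge1.$$

Replacing $\mathbf w$ by $L\mathbf w/\sigma$ and $F$ by $LF/\sigma^2$ turns the step into $\eta L$. We therefore take $L=\sigma=1$ in both proofs. To a point $\mathbf w$ with gradient $\mathbf g$ we associate
$$\mathbf p=(\mathbf w+\mathbf g)/2,\qquad \mathbf q=(\mathbf w-\mathbf g)/2.$$

*Proof of (a).* Let $\Theta=F-\frac12\|\nabla F\|^2$. Smoothness gives $\Theta\ge\inf F$. For any points $\mathbf w,\mathbf w',\mathbf y$, it also gives
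$$F(\mathbf w)+\tfrac12\|\mathbf g\|^2-\tfrac12\|\mathbf y-2\mathbf p\|^2\le F(\mathbf y)\le\Theta(\mathbf w')+\tfrac12\|\mathbf y-2\mathbf q'\|^2.$$
Taking $\mathbf y=\mathbf p+\mathbf q'$ yields the interpolation inequality
$$\|\mathbf p-\mathbf q'\|^2-\|\mathbf g\|^2\ge\Theta(\mathbf w)-\Theta(\mathbf w'). \tag{11}$$

Along the trajectory, define
$$\mathbf g_t=\nabla F(\mathbf w_t),\quad \mathbf r_t=\mathbf q_t-\mathbf q_{t-1},\quad \mathbf e_t=\mathbf g_t-(Y\mathbf r)_t,\quad \boldsymbol\zeta_t=\mathbf w_t-\mathbf w_{t-1}+\eta\mathbf g_{t-1}.$$
All four have second moments bounded uniformly in $t$. Given the past, $\boldsymbol\zeta_t$ has mean zero and second moment at most $\eta^2$. For $t>n$ and $1\le k\le n$,
$$\boldsymbol\zeta_t=\big((1-az)\mathbf e+A\mathbf r\big)_t,\qquad \mathbf p_t-\mathbf q_{t-k}=\big(\mathbf e+(Y+S_k)\mathbf r\big)_t.$$

Now consider the two expressions
$$\sum_k\nu_k\big(\|\mathbf p_t-\mathbf q_{t-k}\|^2-\|\mathbf g_t\|^2\big)+(1-a^2)\|\mathbf e_t\|^2,$$
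$$\big\langle\boldsymbol\zeta_t,\ \boldsymbol\zeta_t+2a\mathbf e_{t-1}-2(J\mathbf r)_t\big\rangle.$$
Each is a finite combination of inner products of delayed copies of $\mathbf e$ and $\mathbf r$. Identity (6) says that their total coefficients agree for each type of inner product and each relative delay. Their sums over $n<t\le\tau$ thus differ by a bounded number of boundary terms, with expectation $O(1)$.

Since $J(0)=0$, the second expression has expectation at most $\eta^2$. By (11), the $\nu_k$ terms are bounded below by telescoping sums. These have expectation at least $-O(1)$, because $\Theta\ge\inf F$ and $\mathbb E\Theta(\mathbf w_t)\le\inf F+\Delta+n\eta G^2$ for $t\le n$. Hence
$$\sum_{n<t\le\tau}\mathbb E\|\mathbf e_t\|^2\le\frac{\tau\eta^2}{1-a^2}+O(1).$$

We have $\mathbf q_\tau-\mathbf q_0=-\eta\tau\mathbf U_\tau/2+O(1)$ and $1+\eta Y(1)/2=H/2$. So, with an error bounded in mean square,
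$$\sum_{n<t\le\tau}\mathbf e_t=\frac H2\,\tau\mathbf U_\tau+\frac1\eta\sum_{t=1}^\tau\boldsymbol\zeta_t+O(1).$$
The martingale term has second moment at most $\tau$. The Cauchy–Schwarz and triangle inequalities now give
$$\mathbb E\|\mathbf U_\tau\|^2\le\frac{4\eta^2}{(1-a^2)H^2}+O(\tau^{-1/2}).$$
The first term is $\varphi(\eta)$. The cases $\tau\le n$ follow from $\mathbb E\|\mathbf U_\tau\|^2\le G^2$. ∎

*Proof of (b).* One coordinate will drift at a constant speed. The other coordinates take turns receiving noise, and each responds with a damped copy of $\Gamma$.

*Step 1: a nonnegative response.* Let $Q=1/((1-z)A)$ and $X=2Q+\Gamma$. We have $A_0Q_j=1-\sum_{i\ge1}A_iQ_{j-i}$. By Lemma 2 and induction, $\frac12\le A_0Q_j\le A_0/2$, so $\frac16\le Q_j\le\frac12$. Moreover $X=1/(1-z)-\eta zYQ$, which gives
$$X_0=1,\qquad X_{j+1}=X_j-\eta\Gamma_j,\qquad \tfrac12\le X_j\le1.$$

For $1-\eta/3\le\varrho<1$, define
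$$X'_j=\varrho^jX_j,\qquad \Gamma'_j=\frac{X'_j-X'_{j+1}}{\eta}=\varrho^j\Big(\Gamma_j+\frac{1-\varrho}{\eta}X_{j+1}\Big).$$
The bounds above show that $P'=(X'+\Gamma')/2$ and $Q'=(X'-\Gamma')/2$ are nonnegative and decay geometrically. As $\varrho\to1$, we have $\Gamma'\to\Gamma$ in $\ell^2$. Since $2(1-z)Q'=1-(1-az)\Gamma'$, also $(1-z)Q'\to1/A$ in $\ell^2$. Therefore
$$V'(k):=\sum_{j=0}^{D-1}\Big[\big(P'_j-Q'_{(j-k)\bmod D}\big)^2-(\Gamma'_j)^2\Big]\longrightarrow V(k)$$
for each fixed $k$, as first $D\to\infty$ and then $\varrho\to1$.

*Step 2: the speed.* Choose $k_0$ so that $\varphi(\eta)\pi(k)/2\le-2\eta$ for $|k|>k_0$. By Lemma 4, there is $v>0$ with
$$\max\{\varphi(\eta)/2,\ \varphi(\eta)-\varepsilon\}\le v^2<\varphi(\eta)$$
such that $\eta^2V(k)>v^2\pi(k)$ for $0<|k|\le k_0$.

Lemma 2 gives $\varphi(\eta)\le\eta$ and $\|\Gamma\|^2\le\|Y\|^2\le1/\eta$. We can thus fix $\varrho$ and $D$ so that these finitely many strict inequalities hold for $V'$, and
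$$R^2:=v^2+\eta^2\sum_{j<D}(\Gamma'_j)^2\le2\eta.$$
For $|k|>k_0$ we have $\eta^2V'(k)\ge-2\eta\ge v^2\pi(k)$. Also $V'(0)=0$. Hence
$$\eta^2V'(k)\ge v^2\pi(k)\qquad\text{for all }k\in\mathbb Z. \tag{12}$$

*Step 3: the states.* Let $d=D+1$. For $t\in\mathbb Z$ and signs $\mathbf s\in\{\pm1\}^D$, define a state and its prescribed gradient by
$$\mathbf w(t,\mathbf s)=\Big(-\eta vt,\ \big(\eta s_iX'_{(t-i)\bmod D}\big)_{i=1}^D\Big),\qquad \mathbf g(t,\mathbf s)=\Big(v,\ \big(\eta s_i\Gamma'_{(t-i)\bmod D}\big)_{i=1}^D\Big).$$
Every prescribed gradient has norm $R$. Since $P',Q'\ge0$, unequal signs can only increase the distance from a point $\mathbf p$ to a point $\mathbf q$. By (12), for all $t,k,\mathbf s,\mathbf s'$,
$$\|\mathbf p(t,\mathbf s)-\mathbf q(t-k,\mathbf s')\|^2\ge R^2-v^2\pi(k)+\eta^2V'(k)\ge R^2. \tag{13}$$

*Step 4: the loss.* Let $\mathcal Q$ be the set of all points $\mathbf q(t,\mathbf s)$, and define
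$$F(\mathbf w)=\max_{\mathbf y}\Big[\min\{\operatorname{dist}(\mathbf y,\mathcal Q)^2,R^2\}-2\|\mathbf y-\mathbf w/2\|^2\Big]\in[0,R^2].$$
The function
$$\psi(\mathbf y)=\max\Big\{\sup_{\mathbf q\in\mathcal Q}\big(\langle\mathbf y,\mathbf q\rangle-\tfrac12\|\mathbf q\|^2\big),\ \tfrac12\big(\|\mathbf y\|^2-R^2\big)\Big\}$$
is finite and convex, and
$$F(\mathbf w)=\tfrac12\|\mathbf w\|^2-2\min_{\mathbf y}\big[\psi(\mathbf y)+\tfrac12\|\mathbf w-\mathbf y\|^2\big].$$

We use three standard facts about a finite convex function $\psi$ [14]:

- The last minimum has gradient $\mathbf w-\operatorname{prox}_\psi(\mathbf w)$.
- The map $2\operatorname{prox}_\psi-\mathrm{Id}$ is $1$-Lipschitz.
- $\operatorname{prox}_\psi(\mathbf w)=\mathbf p$ exactly when $\mathbf w-\mathbf p\in\partial\psi(\mathbf p)$.

Thus $\nabla F=2\operatorname{prox}_\psi-\mathrm{Id}$ is $1$-Lipschitz. At each state, (13) says that $\mathbf q$ is a nearest point of $\mathcal Q$ to $\mathbf p$, at distance $R$. Hence $\mathbf q\in\partial\psi(\mathbf p)$, and $\nabla F(\mathbf w)=2\mathbf p-\mathbf w=\mathbf g$, as prescribed. Finally, $\|\nabla F\|^2\le2(F-\inf F)\le4\eta$ everywhere.

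*Step 5: the noise.* An exact gradient step takes $\mathbf w(t,\mathbf s)$ to $\mathbf w(t+1,\mathbf s)$, except in one coordinate. That coordinate lands at $\pm\eta X'_D\in[-\eta,\eta]$. Let the noise round it to $\pm\eta$ without bias, using a sample $\xi$ that is uniform on $[0,1]$. The resulting gradient noise $\mathbf n_{\bar{\mathbf w}}(\xi)$ at a state $\bar{\mathbf w}$ has mean zero and variance at most $1$. The next iterate is again a state.

To realize this noise by sample losses, note that the states are uniformly separated. Take a smooth $1$-Lipschitz map $\Lambda:\mathbb R^d\to\mathbb R^d$ that equals the identity near $0$ and has sufficiently small support. Put
$$F(\mathbf w,\xi)=F(\mathbf w)+\sum_{\bar{\mathbf w}}\big\langle\mathbf n_{\bar{\mathbf w}}(\xi),\Lambda(\mathbf w-\bar{\mathbf w})\big\rangle.$$
Assumptions 1–3 then hold with $G^2=5$. Starting from any state, every stochastic gradient has first coordinate $v$. So $\|\mathbf U_\tau\|^2\ge v^2$ for all $\tau$. ∎

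Theorem 1 separates a transient, which more local steps remove, from a floor, which they cannot remove in the worst case. Part (b) holds on every path, so it also covers clients that choose $\tau$ after seeing their iterates.

**Remark 1 (non-convexity is necessary).** For convex $F$, a gradient step is nonexpansive. The mean square distance between SGD and noiseless descent is then at most $\tau\eta^2\sigma^2$. Noiseless descent moves a squared distance of at most $2\tau\eta\Delta$. Hence $\mathbb E\|\mathbf U_\tau\|^2=O(1/\tau)$.

**Remark 2 (an explicit dimension).** The smaller floor $\eta L\sigma^2/(4-\eta L)$ already occurs in dimension $\lceil4/(\eta L)\rceil+1$. Take $L=\sigma=1$, $D=\lceil4/\eta\rceil$ and $v^2=\eta/(4-\eta)$. Prescribe the gradient $(v,\mathbf 0)$ at every reachable state, and let the $D$ noise coordinates move by $\pm\eta$ in turn. For $1\le k\le D$, two states $k$ steps apart differ in parity in $k$ noise coordinates. Therefore
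$$\|\mathbf p-\mathbf q'\|^2\ge v^2-v^2\pi(k)+\eta^2k/4\ge v^2.$$
For all other $k$, $\pi(k)\le0$. So (13) holds with $R=v$, and the loss and sample losses are built as in Steps 4 and 5.

Combining Theorem 1 with (1) gives the feasibility threshold for PROAR-PFed.

**Corollary 1.** *Let $\sigma>0$, $0<\eta\le1/L$, $G^2\ge5\sigma^2$ and $\Delta\ge2\eta\sigma^2$. Define*
$$\beta_\star^2=\frac{P_{\max}h_{\max}^2}{\alpha^2\eta^2\sigma^2\varphi(\eta L)}.$$
*If $0<\beta<\beta_\star$, aligned RIS phases and any sufficiently large $\tau$ meet the power constraint for every instance satisfying Assumptions 1–3. If $\beta>\beta_\star$, there is such an instance, with a finite dimension and a broadcast model $\mathbf w_0$, for which $\|\mathbf x\|^2>P_{\max}$ for every RIS configuration, every $\tau$ and every sample path.*

*Proof.* Substitute part (a) into (1) with $|\hat h|=h_{\max}$. For the converse, use part (b) with a small $\varepsilon$ and $|\hat h|\le h_{\max}$. ∎

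The channel noise term of [4, Theorem 1] is $\lambda^2T^2\sigma_c^2/\beta^2$, where $T$ is the number of rounds and $\lambda$ is the personalization parameter. With $m$ clients, [4, Corollary 1] takes $\eta=1/T$, $\alpha=1/m$ and $\beta=T$, which leaves the constant $\lambda^2\sigma_c^2$. For the same $\eta$ and $\alpha$, and a given gain $h_{\max}$, the infimum of this term over all $\beta$ that are guaranteed to be feasible is
$$\frac{\lambda^2\sigma_c^2\sigma^2\,\varphi(L/T)}{m^2P_{\max}h_{\max}^2}.$$
Dynamic local steps can thus reduce the term to order $1/T$, and no further in the worst case. This statement concerns the transmission rule (1) and this term of the bound. It is not a lower bound on the learning error of other protocols.

## 5. Numerical Results

We evaluate (2) and (3) directly, writing $\rho=\eta L$. For $\rho=1$, we have $H=3$ and $\varphi=4/9$. For $\rho=\frac12$, we have $n=2$ and $H=\frac32+\frac2{\sqrt3}$. For $\rho=\frac14$, we have $n=4$ and $H\approx2.5351$.

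As $\rho\to0$, the difference $x-y$ tends to zero. By (2), every limit point $r_\star\in[0,1]$ of $x$ satisfies
$$(4-r_\star)^2=8+\frac{4(r_\star^2-r_\star^3/3)}{(2-r_\star)^2}.$$
On $[0,1]$, the left side decreases and the right side increases. The root $r_\star\approx0.8791$ is therefore unique, and
$$\lim_{\rho\to0}\frac{\varphi(\rho)}{\rho}=\frac{32}{(4-r_\star)^4}=0.3373\ldots$$

**Table 1.** The floor in units of $\eta L\sigma^2$.

| Bound | $\rho\to0$ | $\rho=1/4$ | $\rho=1/2$ | $\rho=1$ |
|---|---|---|---|---|
| Upper bound from [5] | 0.5000 | 0.5714 | 0.6667 | 1.0000 |
| **Exact value (Theorem 1)** | **0.3373** | **0.3557** | **0.3784** | **0.4444** |
| Dimension $\lceil4/\rho\rceil+1$ (Remark 2) | 0.2500 | 0.2667 | 0.2857 | 0.3333 |
| Finite-horizon construction of [6] | 0.0625 | 0.0625 | 0.0625 | 0.0625 |

The exact value lies strictly between the two earlier bounds at every step size. The bound from [5] corresponds to $H=2$, which would force $Y=0$, hence $f=0$ and $\bar n=\frac12$. That value does not solve (2). In the other direction, $H\le3$ gives $\varphi(\rho)/\rho\ge2/9>1/16$.

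## 6. Conclusion

We have determined the worst-case long-run speed of constant-step SGD on smooth losses that are bounded below, for every $\eta\le1/L$ and with the dimension unrestricted. It gives the exact threshold at which dynamic local steps stop guaranteeing a feasible transmission in PROAR-PFed, whatever the RIS configuration. Our hard instances use state-dependent noise and a specific starting model. The exact floor in a prescribed dimension, or under state-independent noise, remains open.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

[3] H. Yang, P. Qiu, J. Liu and A. Yener, "Over-the-air federated learning with joint adaptive computation and power control," arXiv:2205.05867, 2022.

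[4] J. Mao and A. Yener, "Personalized over-the-air federated learning with personalized reconfigurable intelligent surfaces," arXiv:2401.12149, 2024.

[5] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[6] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *ICML*, 2020; arXiv:1910.01845.

[7] B. Grimmer and Q. Shen, "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization," arXiv:2610.42048, 2026.

[8] M. Büttiker, "Transport as a consequence of state-dependent diffusion," *Z. Phys. B*, 1987.

[9] P. Chaudhari and S. Soatto, "Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks," *ICLR*, 2018.

[10] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, 2017.

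[11] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[13] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, 2024.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
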